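# The Sample Complexity of Online Strategic Decision Making without Valid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal experiments on one population of strategic agents and needs a policy for another. The agents' private types confound the rewards. Existing guarantees use the principal's action as an instrument, and they become vacuous once the action may have an unrestricted direct effect on the reward. We show that no valid instrument is needed when there are finitely many types, and we determine the exponent of the sample complexity. Suppose there are $T$ types, the reward function is smooth, the agents' responses are smooth and of full rank, and the noise laws are sub-Gaussian, with none of these functions or laws known. Then the reward function is nonparametrically identified, and the minimax number of episodes needed for an $\epsilon$-optimal target policy is $\epsilon^{-(2T+2)+o(1)}$. If the responses are known, the complexity is $\tilde\Theta(\epsilon^{-6})$ for every $T$, even with general function approximation and confounded dynamics.

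## 1 Introduction

A firm that changes a contract changes both how its clients behave and what it earns from a given behavior. Clients also have private types, which influence their behavior and their profitability. If the firm tests contracts in one market and deploys them in another, it must separate the effect of behavior from the effect of type, because the mix of types will change.

Hu et al. (2025) formalize this problem as the online strategic interaction model. In state $s$, the principal takes action $a$, observes the agent's feedback $e$, and earns $R(s,a,e)+\xi$. Both $e$ and $\xi$ depend on the hidden type. Using $(s,a)$ as an instrument, they learn an $\epsilon$-optimal target policy from $\tilde O(\tau/\epsilon^2)$ episodes, up to other problem parameters. Here $\tau$ is the ill-posedness of the instrumental regression.

However, this instrument is itself an argument of $R$. There is no exclusion restriction, so identification rests on the choice of function class. For tabular classes and smoothness balls, $\tau=\infty$ (Section 3.1). This leads to our first question.

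> *Can a policy be transported between populations with no valid instrument and no parametric form for the reward?*

Their principal also knows how each type responds to each action, an assumption they list as a limitation. This leads to a second question.

> *How many episodes are needed, and how much of that cost comes from not knowing the agents' responses?*

We answer both questions for finite type spaces. The noise depends on the feedback only through the type, so its conditional laws span a space of dimension at most $T$. Subtracting a wrong reward function translates these laws by varying amounts, which raises the dimension. Our main technical result measures how well this increase can be hidden.

| Identifying condition | Responses | Dependence on $\epsilon$ |
|---|---|---|
| $\tau<\infty$ (Hu et al., 2025) | known | $\tilde\Theta(\epsilon^{-2})$ |
| $T$ types (Theorems 5.9, 5.10) | known | $\tilde\Theta(\epsilon^{-6})$ |
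| $T$ types (Theorems 5.7, 5.8) | unknown | $\epsilon^{-(2T+2)+o(1)}$ |

The contributions are as follows.

- **Identification.** A smooth structural function is identified under a $T$-valued additive confounder, provided the posterior over types varies with full rank. No instrument, excluded proxy or non-Gaussianity is required.
- **The exact exponent.** With unknown responses, we prove upper and lower bounds with matching exponent $2T+2$.
- **The value of knowing the responses.** With known responses the exponent is $6$ for every $T$. This lower bound holds for every response model in which two actions expose the population shift to different degrees.

### 1.1 Related Work

**Strategic agents and instruments.** Harris et al. (2022) and Yu et al. (2022) use the deployed decision rule as an instrument. We take the online model, the transfer coefficient, and the idea of estimating in the source while planning optimistically in the target from Hu et al. (2025). Their assumptions and ours are not nested: they allow arbitrary type spaces, and we allow $\tau=\infty$.

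**Transport under hidden confounding.** Alabdulmohsin et al. (2023), Tsai et al. (2024) and Rahiminasab et al. (2026) adapt to shifts of a latent variable using proxies, together with concepts or several domains. Liao et al. (2026) obtain transportable offline policies from instruments, negative controls and proxies. We have one source population, and the state, action and feedback may all affect the reward directly.

**Identification without exclusion.** The use of heteroskedasticity or higher moments in place of an exclusion restriction is well established for linear models (Rigobon, 2003; Lewbel, 2012; Lewbel et al., 2024). Our third-cumulant estimator belongs to this tradition, but it places no linear structure on $R$.

**Finite mixtures.** Henry et al. (2014) study covariates that move the mixture weights and leave the components fixed. In our model the feedback moves both. Kitamura and Laage (2018) exploit shift restrictions through Fourier and Laplace transforms, as we do. Their basic identification conditions require non-parallel component regression functions, whereas ours are exactly parallel. Rates that deteriorate with the number of components are known for estimating a mixing distribution (Heinrich and Kahn, 2018; Wu and Yang, 2020). Our lower bounds use the moment-matching method of that literature.

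## 2 Preliminaries

An episodic Markov decision process (MDP) has states $\mathcal S$, actions $\mathcal A$, horizon $H$ and a fixed initial state. The value $V^\pi$ of a policy is its expected total reward. We allow mixtures of Markov policies, drawn once at the start of an episode. A policy is $\epsilon$-optimal if $V^\pi\ge\sup_{\pi'}V^{\pi'}-\epsilon$.

The sample complexity of a class of instances is the least number of source episodes with which some algorithm returns an $\epsilon$-optimal target policy, with probability at least $1-\delta$, on every instance. We take $\epsilon\le1$ and $\delta<1/4$.

## 3 The Online Strategic Interaction Model

There are $T\ge2$ types. Step $h$ proceeds as follows.

- The principal observes $s_h$ and chooses $a_h$.
- A hidden type $t_h$ is drawn independently, from $p_h$ in the source and from $q_h$ in the target.
- The agent privately best responds. This produces feedback $e_h$ with density $F_h(\cdot\mid s_h,a_h,t_h)$, the same in both populations. We call $F$ the *response model* and write $x_h=(s_h,a_h,e_h)$.
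- The principal receives $r_h=R_h(x_h)+\xi_h$. Given $t_h=t$, $x_h$ and the past, the noise has an unknown law $\mu_{h,t}$. We normalize $\xi_h$ to have mean zero in the source.

We consider two kinds of transitions. A *general* transition draws $s_{h+1}\sim P_h(\cdot\mid x_h)$ and depends on the type only through $x_h$. A *dynamical* transition on $\mathbb R^{d_s}$ is itself confounded:
$$s_{h+1}=G_h(x_h)+c_h(t_h)+\mathcal N(0,I),\qquad \textstyle\sum_tp_{h,t}c_h(t)=0 .$$

### 3.1 Motivation

The ill-posedness $\tau$ is the supremum of
$$\mathbb E[\nu^2]\big/\mathbb E\big[\mathbb E[\nu\mid s,a]^2\big]$$
over policies and over differences $\nu$ between a candidate function and the truth. For any $\varphi$, the difference $\nu=\varphi-\mathbb E[\varphi\mid s,a]$ makes the denominator zero. Thus $\tau<\infty$ requires the class to exclude every nonzero difference of this form.

**Example 3.1 (Lending).** Let $a$ be a loan contract and $e$ the amount drawn. Suppose profit is $R=\alpha(a)+\theta e$, where the direct cost $\alpha$ is unrestricted. Any change in $\theta$ can be offset in $\alpha$ without altering $\mathbb E[r\mid a]$, so $\tau=\infty$. Yet $\theta$ matters in a new market where borrowers draw different amounts.

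### 3.2 Planning in the Target Population

Fix $(h,s,a)$ and suppress it. The source feedback density, the target feedback density and the source posterior over types are
$$f=\sum_tp_tF_t,\qquad Q=\sum_tq_tF_t,\qquad w_t=p_tF_t/f .$$
The likelihood ratio between the populations is linear in the posterior:
$$\ell:=Q/f=\sum_t(q_t/p_t)\,w_t. \tag{1}$$

The target mean of $\xi_h$ does not depend on the policy. With general transitions, it therefore suffices to solve the MDP with
$$\bar R=\int Q(e)R(e)\,de,\qquad \bar P(s')=\int Q(e)P(s'\mid e)\,de .$$

### 3.3 Notation Guide

The source and target occupancy measures are $d_h^{\mathrm s,\pi}$ and $d_h^{\mathrm t,\pi}$. We write $\Sigma_T$ for the probability simplex, $\bar w=(w_1,\dots,w_{T-1})$, and $\operatorname{osc}g=\sup g-\inf g$. For finite spaces, $S=|\mathcal S|$ and $A=|\mathcal A|$. Constants $c,C>0$ may change between lines, and $\tilde O$ hides logarithmic factors.

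## 4 Meta Algorithm and Methodology

Both of our algorithms follow the optimistic template below. Appendix A gives the details.

**Algorithm 1 (Meta algorithm).** For $k=1,\dots,K$:

1. Use the source data to build a confidence set of target models.
2. Choose the model in this set and the policy $\pi^k$ with the largest value.
3. Run $\pi^k$ for one source episode.

Output the uniform mixture of $\pi^1,\dots,\pi^K$.

### 4.1 Detailed Explanation of Methodology

**Unknown responses.** Let $\phi_t$ be the characteristic function of $\mu_t$. The data determine
$$O_u(e):=f(e)\,\mathbb E[\exp(\mathrm iur)\mid e]=f(e)\exp(\mathrm iuR(e))\sum_tw_t(e)\phi_t(u). \tag{2}$$
We fit a model to these functions at the $T+3$ frequencies
$$\mathcal U=\Big\{\tfrac{j}{2L(T+2)}:j=0,\dots,T+2\Big\},$$
where $L$ is the constant in Assumption 5.1.

Suppose two models both fit. Then multiplication by $\exp(\mathrm iu(R-R'))$ nearly carries an affine function of $w$ to an affine function of $w'$. Differentiation eliminates the second function and leaves a $T\times T$ linear system. If $R-R'$ has slope $\rho$, the determinant of this system is a monic polynomial of degree $T+2$ in $\mathrm iu\rho$. So the fits must differ by roughly $\rho^{T+2}$ or more.

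Transport improves this bound. By (1), the observable ratio $\ell$ is nearly affine in both posteriors, which gives the system a second approximate null vector. This saves one power of $\rho$ and yields the sharp order $T+1$.

**Known responses.** Let $m^{(j)}_t=\mathbb E[\xi^j\mid t]$ and $m=m^{(1)}$. The third cumulant of $r$ given $x$ does not involve $R$. It equals
$$\mathsf C(w)=\langle w,m^{(3)}\rangle-3\langle w,m\rangle\langle w,m^{(2)}\rangle+2\langle w,m\rangle^3. \tag{3}$$
The cubic part is twice the cube of the confounding bias $\langle w,m\rangle$. Estimating it to accuracy $N^{-1/2}$ recovers the bias to accuracy $N^{-1/6}$.

## 5 Theoretical Results and Analysis

### 5.1 Assumptions

**Assumption 5.1 (Regularity).** For a known $L\ge2$ and all $h,t$, we have $p_{h,t}\ge1/L$ and $\int\exp(\xi^2/L^2)\,d\mu_{h,t}\le2$. For dynamical transitions, also $\|c_h(t)\|_\infty\le L$.

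**Assumption 5.2 (Unknown responses).** The spaces $\mathcal S,\mathcal A$ are finite, transitions are general, and feedback lies in $\Omega=[-1,1]^D$ with $D\ge T-1$. At each $(h,s,a)$:

- $f\ge1/L$, and $\|R\|_{C^k},\|F_t\|_{C^k}\le L_k$ for all $k\ge0$ and all $t$;
- all $T-1$ singular values of the Jacobian of $\bar w$ are at least $1/L$ on $\Omega$.

The principal knows only $T$, these constants and the target feedback densities $Q$.

**Assumption 5.3 (Known responses).** Transitions are dynamical, and the action and feedback spaces are arbitrary. The principal knows $F$ and $q$, but need not know $p$. The function $R_h$ and the coordinates of $G_h$ lie in a known finite class $\mathcal G$ bounded by $L$. There are a known policy $\pi^0$ and a known $\lambda>0$ such that, for all $h$ and all polynomials $\mathsf P$ of degree at most three,
$$\mathbb E_{d_h^{\mathrm s,\pi^0}}\big[\mathsf P(w_h(x))^2\big]\ge\lambda^2\sup_{\Sigma_T}\mathsf P^2. \tag{4}$$

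**Example 5.4 (Noisy best responses).** Let $F_t(e)\propto\exp(-\|e-b_t\|^2/2)$ on $\Omega$, where the best responses $b_1,\dots,b_T$ are affinely independent. Then $w$ is a softmax of affine functions, and $\bar w$ has full rank everywhere. Its law has a density on an open set, so (4) also holds for some $\lambda>0$.

We assume no lower bound on the strength of confounding, the separation of the noise laws, or the size of the population shift.

**Definition 5.5 (Knowledge transfer term).** Under Assumption 5.2, let
$$C^{\mathrm f}=\sup_{h,\pi,s,a}d_h^{\mathrm t,\pi}(s,a)/d_h^{\mathrm s,\pi}(s,a).$$
Under Assumption 5.3, write $G_{h,0}=R_h$. Let $C^{\mathrm f}\ge1$ satisfy $\mathbb E_{d_h^{\mathrm t,\pi}}\nu^2\le C^{\mathrm f}\,\mathbb E_{d_h^{\mathrm s,\pi}}\nu^2$ for all $h$, $\pi$, $0\le i\le d_s$ and $\nu\in\mathcal G-G_{h,i}$.

### 5.2 Sample Complexity Results

An *admissible local model* is a tuple $(p,q,F,R,\mu)$ for a single triple $(h,s,a)$ that satisfies Assumptions 5.1 and 5.2 and has centered source noise. Its *observables* are $Q$, the source mean $\mathbb E r$, and $(O_u)_{u\in\mathcal U}$. Functions are compared in $L^2(\Omega)$.

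**Theorem 5.6 (Identification and stability).** Suppose each observable of two admissible local models differs by at most $\eta\le1$. Then, for every small $\kappa>0$,
$$\|R-R'\|_\infty\le C\eta^{\frac1{T+2}-\kappa},\qquad |\bar R-\bar R'|\le C\eta^{\frac1{T+1}-\kappa},$$
where $C$ depends only on $\kappa,T,D,L,(L_k)$. The first bound does not use $Q$. In particular, the source law of $(e,r)$ determines $R$.

**Theorem 5.7 (Unknown responses, upper bound).** Under Assumptions 5.1 and 5.2, for every $\kappa>0$, the sample complexity is
$$\tilde O\Big(C^{\mathrm f}SA\big(S+\log\tfrac1\delta\big)\,(H^2/\epsilon)^{2T+2+\kappa}\Big).$$
The hidden constant depends only on $\kappa,T,D,L,(L_k)$.

**Theorem 5.8 (Unknown responses, lower bound).** Let $T\ge2$ and $D\ge T-1$, and let $L,(L_k)$ be sufficiently large. Under Assumptions 5.1 and 5.2, even with $H=S=1$ and $A=2$, the sample complexity is at least
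$$c\,\epsilon^{-(2T+2)}\log\tfrac1{4\delta}$$
for all small $\epsilon$.

For known responses, set $\epsilon_0=c\epsilon/(LH^2d_s)$ with a small absolute constant $c$. Let $d\ge1$ bound, for all $h,i$, the distributional Eluder dimension (Jin et al., 2021) of $\{|G'-G_{h,i}|:G'\in\mathcal G\}$ with respect to $\{d_h^{\mathrm t,\pi}\}_\pi$ at scale $\epsilon_0$.

**Theorem 5.9 (Known responses, upper bound).** Under Assumptions 5.1 and 5.3, the sample complexity is
$$\mathrm{poly}(T,L,H,d_s,d,C^{\mathrm f},1/\lambda)\cdot\tilde O\big(\epsilon^{-6}\log(|\mathcal G|/\delta)\big).$$

**Theorem 5.10 (Known responses, lower bound).** Let $H=1$. Fix any $F,p,q$, all known, such that $p_t\ge1/L$ and $\chi^2(Q_a\|f_a)$ is not constant in the action $a$. For all small $\epsilon$, there is a class of two reward functions for which the sample complexity is at least $c\,\epsilon^{-6}\log\frac1{4\delta}$, where $c$ depends only on $F,p,q$. This holds even if each type's noise is Gaussian with unit variance.

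**Remark 5.11.** The hypotheses of Theorems 5.9 and 5.10 are compatible. Take $q\ne p$, let one action follow Example 5.4, and let another elicit the same response from every type. In both lower bounds, the two hard instances have $\mathbb E[r\mid a,e]=0$, and both reward functions solve the instrumental equation in both instances. Information beyond the conditional mean is therefore essential.

## 6 Discussion and Conclusion

A finite type space can replace a valid instrument in strategic decision making. The exponent of the sample complexity is $6$ when the responses are known and $2T+2$ when they are not. Ignorance of the responses thus leaves the exponent unchanged for two types and adds two for each further type.

The results have limits. They rely on additive noise whose law depends only on the type. The algorithms are not computationally efficient, and the bounds are sharp only in $\epsilon$. With unknown responses, we require $T$ to be known, the feedback to have dimension at least $T-1$, and the transitions to be unconfounded given the feedback. We have not determined the exponent for lower-dimensional feedback, or the best exponent for recovering the whole function $R$.

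## Appendix A. Complete Algorithms

### A.1 Unknown Responses

Set $\alpha=1/(2T+2+\kappa)$ and $\iota=S+\log(HSAK/\delta)$, and fix a sufficiently small $\kappa'>0$. Consider a triple $(h,s,a)$ with $N$ samples $(e_j,r_j,s_j')$. If $N<\iota$, set all its estimates to zero.

Otherwise, let $J=\lceil(N/\iota)^{\kappa'}\rceil$. Let $\mathsf K_J$ be the kernel of the $L^2(\Omega)$ projection onto polynomials of degree at most $J$ in each coordinate. Estimate $\mathbb Er$ by the sample mean, and estimate $O_u$ by
$$\hat O_u=\frac1N\sum_j\exp(\mathrm iur_j)\,\mathsf K_J(e_j,\cdot).$$
Choose any admissible local model with target density $Q$ whose other observables are within
$$\eta_N=C(\iota/N)^{1/2-D\kappa'}$$
of these estimates. If none exists, use zero estimates.

Let $\hat R$ and $\hat\ell$ be the reward function and likelihood ratio of the chosen model. Estimate $\bar R$ by $\int Q\hat R$, and estimate $\bar P(s')$ by $N^{-1}\sum_j\hat\ell(e_j)\mathbf 1\{s_j'=s'\}$.

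The confidence set consists of all MDPs with rewards in $[-L_0,L_0]$ whose reward and transition vector, in $\ell_1$, are within
$$\zeta(N)=C\min\{1,\iota/N\}^\alpha$$
of the estimates at every triple.

### A.2 Known Responses

Treat each pair $(h,i)$ separately. Its outcome is $o=r_h$ if $i=0$ and $o=s_{h+1,i}$ otherwise. In either case $o=G(x)+\xi$, where $G=G_{h,i}$ and the law of $\xi$ given $(x,t)$ depends only on $t$. Let $w^{p'}$ be the posterior computed from the prior $p'$.

**Phase 1.** Collect two independent batches of $N$ episodes with $\pi^0$. On the first batch, choose $\hat p$ to minimize $\|\hat{\mathbb E}w^{p'}-p'\|_\infty$ over priors with entries at least $1/L$. Put $\hat w=w^{\hat p}$.

On the second batch, clip $o$ at $\pm CL\sqrt{\log N}$. Fit $o^j$, jointly for $j=1,2,3$, by least squares to
$$\sum_{l=0}^j\binom jlG'(x)^{j-l}\langle\hat w(x),m'^{(l)}\rangle, \tag{5}$$
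where $G'\in\mathcal G$, $m'^{(0)}=\mathbf 1$ and $\|m'^{(l)}\|_\infty\le(CL)^l$. Let $\hat m$ be the fitted $m'^{(1)}$, shifted by a constant so that $\langle\hat p,\hat m\rangle=0$.

**Phase 2.** Run Algorithm 1 on the corrected outcomes $\tilde o=o-\langle\hat w(x),\hat m\rangle$. Retain each $G'$ whose loss
$$\mathcal L^k(G')=\sum_{j<k}(G'(x_j)-\tilde o_j)^2$$
is within $\beta$ of the minimum. A candidate target model combines retained functions, the known $q$ and $F$, and the type offsets $\hat m$. Appendix C.5 specifies $N$, $K$ and $\beta$.

## Appendix B. Auxiliary Lemmas

**Lemma B.1 (Gagliardo–Nirenberg and Jackson inequalities).** Let $g$ range over a family bounded in $C^k(\Omega)$ for every $k$. For every $\kappa\in(0,1)$,
$$\|g\|_{C^3}\le C_\kappa\|g\|_{L^2}^{1-\kappa}.$$
For every $k$, the $L^2$ distance from $g$ to the polynomials of coordinate degree at most $J$ is at most $C_kJ^{-k}$.

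**Lemma B.2 (Moment matching; see Wu and Yang, 2020).** Let $X,X'$ be centered, bounded by $M$, and have the same first $k$ moments. Let $Z\sim\mathcal N(0,1)$ be independent of them. For $0\le\gamma\le1$, the KL divergence between the laws of $\gamma X+Z$ and $\gamma X'+Z$ is at most $C_M\gamma^{2k+2}$.

*Proof.* By Jensen's inequality, the density of $\gamma X'+Z$ is at least $\exp(-M^2/2)$ times that of $Z$. Expanding in Hermite polynomials gives
$$\mathrm{KL}\le\chi^2\le\exp(M^2/2)\sum_{j>k}\frac{\gamma^{2j}(\mathbb EX^j-\mathbb EX'^j)^2}{j!}\le4\exp(3M^2/2)\,\gamma^{2k+2}.\qquad\square$$

**Lemma B.3 (Two-point bound).** Let $H=1$. Suppose two instances give the principal the same prior information, their one-episode KL divergence is at most $\mathsf k$ under every action, and no policy is $\epsilon$-optimal in both. Then the sample complexity is at least $\mathsf k^{-1}\log\frac1{4\delta}$.

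*Proof.* The chain rule and the Bretagnolle–Huber inequality give $2\delta\ge\frac12\exp(-K\mathsf k)$. $\square$

**Lemma B.4 (Multiplicative martingale bound).** For adapted $X_k\in[0,M]$, with probability at least $1-\delta$, for all $n$,
$$\sum_{k\le n}\mathbb E_{k-1}X_k\le2\sum_{k\le n}X_k+4M\log(1/\delta).$$

**Lemma B.5 (Jin et al., 2021, Lemma 41).** Consider a function class bounded by $M$, with distributional Eluder dimension $d$ at scale $\epsilon_0$ relative to a family of distributions. Suppose members $\varphi_k$ and $\nu_k$ satisfy $\sum_{j<k}(\mathbb E_{\nu_j}\varphi_k)^2\le\beta$ for all $k\le K$. Then
$$\sum_{k\le K}|\mathbb E_{\nu_k}\varphi_k|\le C\big(\sqrt{d\beta K}+dM+K\epsilon_0\big).$$

## Appendix C. Missing Proofs

### C.1 The Determinant Lemma

Let $n=T-1$. In this subsection, subscripts denote partial derivatives. For a function $\psi$ defined near $0\in\mathbb R^n$, put
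$$\mathcal D\psi=(\psi_{11},\psi_{111},\psi_{12},\dots,\psi_{1n})(0)\in\mathbb C^T.$$
The operator $\mathcal D$ annihilates affine functions.

**Lemma C.1.** Let $\bar w$ be a smooth local diffeomorphism at $0\in\mathbb R^n$. Suppose its inverse Jacobian and its derivatives up to order three are bounded by $C_0$ at $0$. Let $\theta$ be real and smooth, with $\nabla\theta(0)=(1,0,\dots,0)$ and with second and third derivatives at $0$ bounded by $\Lambda\ge1$. Let $0<\rho\le C_0$.

Suppose that for each $u\in\mathcal U$ there is a complex affine function $g^u$ of $\bar w$ with
$$|g^u(0)|\ge\tfrac12,\qquad\big\|\mathcal D\big(\exp(\mathrm iu\rho\theta)g^u\big)\big\|\le\eta .$$
Then the following hold, with $C$ depending only on $C_0,T,L$.

1. We have $\rho^{T+2}\le C\Lambda^T\eta$.
2. If a real affine function $\ell$ of $\bar w$ has $\|\mathcal D\ell\|\le\eta$ and $\sigma:=\|\nabla\ell(0)\|>0$, then $\rho^{T+2}\le C\Lambda^T\eta\,(\rho+\eta/\sigma)$.

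*Proof.* An affine function $g$ of $\bar w$ is determined by $v=(g,g_1,\dots,g_n)(0)$, and every $v\in\mathbb C^T$ arises in this way. The second and third derivatives of $g$ at $0$ are fixed, bounded linear functions of $\nabla g(0)$. Hence
$$B(z)v=\exp(-z\theta(0))\,\mathcal D\big(\exp(z\theta)g\big)$$
defines a $T\times T$ polynomial matrix $B(z)$ with coefficients bounded by $C\Lambda$. The entries of $B(z)v$ are
$$\begin{aligned}
E_{11}&=(z^2+z\theta_{11})g+2zg_1+g_{11},\\
E_{111}&=(z^3+3z^2\theta_{11}+z\theta_{111})g+3(z^2+z\theta_{11})g_1+3zg_{11}+g_{111},\\
E_{1j}&=z\theta_{1j}g+zg_j+g_{1j}\qquad(2\le j\le n).
\end{aligned}$$

Without changing the determinant, replace the second row by
$$E_{111}-zE_{11}=(2z^2\theta_{11}+z\theta_{111})g+(z^2+3z\theta_{11})g_1+2zg_{11}+g_{111}.$$
The leading terms of the rows are now
$$z^2g,\qquad z^2(2\theta_{11}g+g_1),\qquad z(\theta_{1j}g+g_j).$$
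Their coefficient matrix is lower triangular with unit diagonal. Therefore $\det B(z)$ is monic of degree $2+2+(n-1)=T+2$.

Its divided difference at the $T+3$ points $\mathrm iu\rho$, $u\in\mathcal U$, equals one. These points are $c\rho$-separated. So at one of them, say $z=\mathrm iu\rho$,
$$|\det B(z)|\ge c\rho^{T+2}. \tag{6}$$

Let $v$ correspond to $g^u$ for this $u$. Since $z$ is imaginary, $\|B(z)v\|\le\eta$. Take any orthonormal basis $v^1,\dots,v^n$ of $\{0\}\times\mathbb R^n$. Then $|\det(v,v^1,\dots,v^n)|=|g^u(0)|\ge1/2$, and Hadamard's inequality gives
$$|\det B(z)|\le2\eta\prod_{j=1}^n\|B(z)v^j\|. \tag{7}$$
Each factor is at most $C\Lambda$. Together with (6), this proves the first claim.

For the second claim, choose $v^1=(0,\nabla\ell(0))/\sigma$. Then $B(0)v^1=\mathcal D\ell/\sigma$. Since $\|B(z)-B(0)\|\le C\Lambda\rho$, we obtain
$$\|B(z)v^1\|\le\eta/\sigma+C\Lambda\rho.$$
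Substituting this in (7) and using (6) completes the proof. $\square$

### C.2 Proof of Theorem 5.6

Let $\Delta=R-R'$. Fix a small $\kappa'>0$ and write $\bar\eta=C\eta^{1-\kappa'}$.

**Step 1: comparing the transforms.** Put $g^u=\sum_tw_t\phi_t(u)$, and define $g'^u$ likewise. For $u\in\mathcal U$,
$$|\phi_t(u)-1|\le u\,\mathbb E_{\mu_t}|\xi|\le uL\le\tfrac12,$$
so $|g^u|\ge1/2$.

Recall that $O_0=f\ge1/L$. By (2), the function $\exp(\mathrm iu\Delta)g^u-g'^u$ has $L^2$ norm at most $C\eta$. The same holds for $\ell-\ell'$. Both functions are uniformly bounded in every $C^k$, so Lemma B.1 gives
$$\|\exp(\mathrm iu\Delta)g^u-g'^u\|_{C^3}\le\bar\eta,\qquad\|\ell-\ell'\|_{C^3}\le\bar\eta. \tag{8}$$

**Step 2: reducing to oscillations.** The source noise is centered, so
$$\Big|\int f\Delta\Big|=\Big|\mathbb Er-\mathbb E'r+\int(f'-f)R'\Big|\le C\eta.$$
Moreover, $\int Q\Delta=\int f\Delta+\int f(\ell-1)\Delta$ and $\int f(\ell-1)=0$. It follows that
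$$\|\Delta\|_\infty\le\operatorname{osc}\Delta+C\eta,\qquad|\bar R-\bar R'|\le\operatorname{osc}\ell\cdot\operatorname{osc}\Delta+C\eta. \tag{9}$$
We may therefore assume that $\Delta$ is not constant.

**Step 3: choosing coordinates.** Let $e_0$ maximize $\|\nabla\Delta\|$ on $\Omega$. Let $\mathsf n$ be the unit vector along $\nabla\Delta(e_0)$, and let $W,W'$ be the Jacobians of $\bar w,\bar w'$ at $e_0$. On $D\times n$ matrices $Z$, consider the polynomial
$$Z\mapsto\det(WZ)\,\det(W'Z)\,\|Z^\top\mathsf n\|^2.$$
None of its factors vanishes identically. Its maximum modulus over $\|Z\|\le1$ is therefore positive. This maximum is continuous in $(W,W',\mathsf n)$, which ranges over a compact set by Assumption 5.2. Each factor is also bounded above. Hence some $Z$ with $\|Z\|\le1$ makes all three factors at least $c$ in modulus.

Restrict all functions to the slice $e_0+Z\mathbb R^n$. If $e_0$ is on the boundary, first extend $\bar w,\bar w',\Delta$ smoothly; only derivatives at $e_0$ are used. On the slice, take $y=\bar w'-\bar w'(e_0)$ as local coordinates, and rotate them so that
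$$\nabla_y\Delta(0)=(\rho,0,\dots,0),\qquad\rho>0 .$$
This change of coordinates and its inverse have bounded derivatives up to order three at the base point. Thus $\rho$ is comparable to $\|\nabla\Delta\|_\infty$, and $\bar w$ satisfies the hypothesis of Lemma C.1 as a function of $y$.

Set $\theta=\Delta/\rho$. Lemma B.1, applied to $\nabla\Delta$, shows that we may take $\Lambda=C\rho^{-\kappa'}$. The functions $g'^u$ and $\ell'$ are affine in $y$, so $\mathcal D$ annihilates them. By (1) and (8), the remaining hypotheses of Lemma C.1 hold with $C\bar\eta$ in place of $\eta$.

**Step 4: concluding.** The first claim of Lemma C.1 gives $\rho^{T+2+T\kappa'}\le C\bar\eta$. Since $\operatorname{osc}\Delta\le C\rho$, (9) gives the first bound of the theorem. This argument has not used $Q$.

Now let $\sigma=\|\nabla_y\ell(0)\|$. The function $\ell$ is affine in $\bar w$ on all of $\Omega$, and its coefficient vector has norm comparable to $\sigma$. Thus $\operatorname{osc}\ell\le C\sigma$ and $\sigma\le C$, and (9) gives
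$$|\bar R-\bar R'|\le C\sigma\rho+C\eta .$$
If $\sigma\rho\le\bar\eta$, we are done. Otherwise $\bar\eta/\sigma<\rho$, and the second claim of Lemma C.1 gives $\rho^{T+1+T\kappa'}\le C\bar\eta$. Taking $\kappa'$ small enough proves the second bound. $\square$

### C.3 Proof of Theorem 5.7

**Estimation.** We may regard successive visits to each triple as reading from an i.i.d. list. The mean of $\hat O_u$ is the polynomial projection of $O_u$. By Lemma B.1 with $k\ge1/(2\kappa')$, its bias is at most $C\sqrt{\iota/N}$.

In the Legendre basis, $\|\mathsf K_J(e,\cdot)\|_{L^2}\le(J+1)^D$. A second-moment bound and McDiarmid's inequality then bound the stochastic error by $C(J+1)^D\sqrt{\iota/N}$. The sample mean of $r$ has sub-Gaussian error. By a union bound, with probability at least $1-\delta/3$, all observables are estimated to within $\eta_N$, for all triples and all $\iota\le N\le K$.

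On this event the true local model is feasible, and the fitted model is within $2\eta_N$ of it. For small enough $\kappa'$, Theorem 5.6 bounds the reward error by $\zeta(N)$. If $2\eta_N>1$ or $N<\iota$, the same bound follows from boundedness.

For transitions, note that $\bar P(s')=\mathbb E[\ell(e)\mathbf 1\{s_{h+1}=s'\}]$ and $\ell\le L$. Equation (8) controls $\|\hat\ell-\ell\|_\infty$. Hoeffding's inequality, with a union bound over the $2^S$ sign patterns, then bounds the $\ell_1$ error by $\zeta(N)$. This holds for all triples and all $N$ outside a further event of probability $\delta/3$. So every confidence set contains the target MDP.

**Exploration.** Let $N_h^k(s,a)$ count visits before episode $k$, and put $Y_h^k=\min\{1,\iota/N_h^k\}$. Optimism, the simulation lemma and Jensen's inequality give
$$V^*-V^{\pi^k}\le CH\sum_h\mathbb E_{d_h^{\mathrm t,\pi^k}}(Y_h^k)^\alpha\le CH\sum_h\Big(C^{\mathrm f}\,\mathbb E_{d_h^{\mathrm s,\pi^k}}Y_h^k\Big)^\alpha.$$
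Along the realized trajectories, $\sum_kY_h^k(s_h^k,a_h^k)\le CSA\iota\log(2K)$. By Lemma B.4, the conditional expectations obey the same bound, for all $h$, with probability at least $1-\delta/3$. Applying Jensen's inequality again,
$$\frac1K\sum_k(V^*-V^{\pi^k})\le CH^2\Big(\frac{C^{\mathrm f}SA\iota\log(2K)}K\Big)^\alpha .$$
The right side is at most $\epsilon$ for the stated $K$. $\square$

### C.4 Proof of Theorem 5.8

We build two instances with the same source and target feedback laws. Their conditional reward laws agree to order $T$, but they rank the two actions oppositely.

**Step 1: a polynomial identity.** Index $y\in\mathbb R^{T-1}$ by $I=\{1,\dots,T\}\setminus\{2\}$, and put $P_y(z)=1+\sum_{j\in I}y_jz^j$. The coefficient of $z^2$ in $\exp(-2y_1z)P_y(z)$ is $2y_1^2-2y_1^2=0$. This is the cancellation behind the $[1/1]$ Padé approximant of the exponential. Hence
$$\exp(-2y_1z)P_y(z)\equiv P_{\Psi(y)}(z)\pmod{z^{T+1}} \tag{10}$$
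for a polynomial map $\Psi$ with $\Psi(0)=0$ and $\Psi_1(y)=-y_1$. For $j\ge3$, the difference $\Psi_j(y)-y_j$ depends only on coordinates of smaller index. So $\Psi$ has Jacobian determinant $-1$.

**Step 2: the types.** Let $\nu_0$ be uniform on $T+1$ equally spaced points from $-1$ to $1$, and let $\psi_0$ be its moment generating function. By invertibility of the Vandermonde matrix, there is a unique signed measure $\nu_y$ on these points whose moment generating function is $\psi_0P_y$ modulo $z^{T+1}$. It is affine in $y$, has mass one and mean $y_1$, and is positive for small $y$.

Choose a simplex with vertices $v_1,\dots,v_T$ and with $0$ in its interior. Make it small enough that every $\nu_{v_t}$ is positive and $|v_{t,1}|\le1/2$. Let $\omega(y)$ denote barycentric coordinates in this simplex. For $\gamma\le1$, let $\mu_t$ be the law of $\gamma X+Z$, where $X\sim\nu_{v_t}$ and $Z\sim\mathcal N(0,1)$ are independent.

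From now on set $y=c_0(e_1,\dots,e_{T-1})$. Take $c_0>0$ small enough that all entries of $\omega(y)$ and $\omega(\Psi(y))$ are positive on $\Omega$.

**Step 3: the actions.** The function $y_1^2$ is not in the span of $\{1,y_j,\Psi_j(y):j\in I\}$. Indeed, on the $y_1$-axis each of these functions is a multiple of a monomial of degree other than two. Let $\vartheta\ne0$ be the residual of $y_1^2$ after $L^2(\Omega)$ projection onto this span, and define
$$f_1=2^{-D},\qquad f_2=2^{-D}\Big(1+\frac{\vartheta}{2\|\vartheta\|_\infty}\Big).$$
These densities give the same mean to $y$, namely zero, and the same mean to $\Psi(y)$. However,
$$g_0:=\int(f_2-f_1)\,y_1^2>0.$$

**Step 4: the instances.** Both instances use the noise laws $\mu_t$. Define
$$\begin{aligned}
w&=\omega(y),&R&=-\gamma y_1,&p&=\textstyle\int f_aw,&q_t&=p_t(1+v_{t,1}),\\
w'&=\omega(\Psi(y)),&R'&=+\gamma y_1,&p'&=\textstyle\int f_aw',&q'_t&=p'_t(1-v_{t,1}).
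\end{aligned}$$
By Step 3, the priors do not depend on $a$. Set $F(e\mid a,t)=f_aw_t/p_t$, and define $F'$ likewise.

In both instances the source feedback density is $f_a$, and the target feedback density is $Q_a=f_a(1+y_1)$. Since $\int f_ay_1=0$, the vectors $q,q'$ are probability vectors and the source noises are centered. The posteriors are $w$ and $w'$, which have full rank by Step 1. Assumptions 5.1 and 5.2 therefore hold with constants independent of $\gamma$.

**Step 5: indistinguishability.** Given $(a,e)$, the rewards in the two instances have the forms $\gamma X+Z$ and $\gamma X'+Z$, where $X,X'$ are centered and bounded by $2$. Modulo $z^{T+1}$, the moment generating functions of $X$ and $X'$ are
$$\exp(-y_1z)\,\psi_0P_y\qquad\text{and}\qquad\exp(y_1z)\,\psi_0P_{\Psi(y)}.$$
These agree by (10). By Lemma B.2, the one-episode KL divergence is at most $C\gamma^{2T+2}$.

The target rewards are $\bar R(a)=-\gamma\int f_ay_1^2$ and $\bar R'(a)=-\bar R(a)$. For any policy, the two suboptimalities therefore sum to $\gamma g_0$. Take $\gamma=3\epsilon/g_0$ and apply Lemma B.3. $\square$

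### C.5 Proof of Theorem 5.9

We use the notation of Appendix A.2. All events below hold simultaneously for all $(h,i)$ with probability at least $1-\delta$. In the first two steps, $\eta$ denotes a quantity of size
$$\mathrm{poly}(T,L,1/\lambda)\cdot\tilde O\big(\sqrt{\log(|\mathcal G|/\delta)/N}\big),$$
which may change between lines. Expectations in those steps are under $d_h^{\mathrm s,\pi^0}$.

**Step 1: the source prior.** Differentiating Bayes' formula gives
$$\|w^{p'}(x)-w^{p''}(x)\|_1\le2L\|p'-p''\|_\infty.$$
Since $\mathbb Ew^p=p$, Hoeffding's inequality over a net of priors gives $\|\mathbb E\hat w-\hat p\|_\infty\le\eta$.

Let $X=\sum_t(\hat p_t/p_t)w_t$. Then $0<X\le L$, $\mathbb EX=1$ and $\hat w_t=\hat p_tw_t/(p_tX)$. By (4),
$$\sum_t\frac{p_t-\hat p_t}{\hat p_t}(\mathbb E\hat w_t-\hat p_t)=\mathbb E\frac1X-1=\mathbb E\frac{(X-1)^2}X\ge\frac{\lambda^2}L\|\hat p-p\|_\infty^2.$$
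The left side is at most $TL\eta\|\hat p-p\|_\infty$. Hence $\|\hat p-p\|_\infty\le\eta$ and $\sup_x\|\hat w-w\|_1\le\eta$.

**Step 2: the confounding bias.** Clipping changes the first three conditional moments by at most $\eta$. By Step 1, the class (5) approximates these moments uniformly to within $\eta$. Its log covering number at scale $1/N$ is $\log|\mathcal G|+\tilde O(T)$. The standard oracle inequality for least squares with bounded responses therefore bounds the $L^2$ error of each fitted moment by $\eta$.

Apply the map $(M_1,M_2,M_3)\mapsto M_3-3M_1M_2+2M_1^3$ to the true and fitted moments. The functions $G$ and $G'$ cancel identically. What remains is $\mathsf C(w)$ and $\hat{\mathsf C}(\hat w)$, where $\hat{\mathsf C}$ is (3) with the fitted coefficients. All quantities are bounded by $\mathrm{poly}(L)$, so $\|\hat{\mathsf C}(w)-\mathsf C(w)\|_{L^2}\le\eta$. By (4),
$$\sup_{\Sigma_T}|\hat{\mathsf C}-\mathsf C|\le\eta.$$

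On the edge from vertex $t'$ to vertex $t$, this difference is a cubic on $[0,1]$ with leading coefficient
$$2\big[(\hat m_t-\hat m_{t'})^3-(m_t-m_{t'})^3\big].$$
That coefficient is at most $C\eta$ in modulus. Now use the inequality $|a-b|^3\le4|a^3-b^3|$ and the centering conditions $\langle p,m\rangle=\langle\hat p,\hat m\rangle=0$. For $\eta\le1$, they give $\|\hat m-m\|_\infty\le C\eta^{1/3}$.

Set $\epsilon_1=\epsilon_0/\sqrt{dC^{\mathrm f}}$. With $N=\mathrm{poly}(T,L,1/\lambda)\cdot\tilde O(\epsilon_1^{-6}\log(|\mathcal G|/\delta))$, we obtain
$$\|\hat m-m\|_\infty\le\epsilon_1,\qquad\sup_x\big|\mathbb E[\tilde o\mid x]-G(x)\big|\le\epsilon_1. \tag{11}$$

**Step 3: confidence sets.** Let $\iota'=\log(|\mathcal G|H(d_s+1)K/\delta)$ and $\beta=C(L^2\iota'+K\epsilon_1^2)$. For $\nu=G'-G$,
$$\mathcal L^k(G')-\mathcal L^k(G)=\sum_{j<k}\nu(x_j)^2-2\sum_{j<k}\nu(x_j)\big(\tilde o_j-G(x_j)\big).$$
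Split $\tilde o_j-G(x_j)$ into a conditionally sub-Gaussian martingale difference and a bias bounded by (11). The martingale part contributes at most $\frac14\sum_j\nu(x_j)^2+CL^2\iota'$, by the exponential supermartingale bound. The bias contributes at most $\frac14\sum_j\nu(x_j)^2+4K\epsilon_1^2$. Thus
$$\mathcal L^k(G')-\mathcal L^k(G)\ge\tfrac12\sum_{j<k}\nu(x_j)^2-\beta.$$
So $G$ is always retained, and every retained $G'$ has $\sum_{j<k}\nu(x_j)^2\le4\beta$. Lemma B.4 and Definition 5.5 then give
$$\sum_{j<k}\Big(\mathbb E_{d_h^{\mathrm t,\pi^j}}|G'-G|\Big)^2\le C\,C^{\mathrm f}\beta. \tag{12}$$

**Step 4: exploration.** Given $(x,t)$, the true and candidate next states are Gaussian with identity covariance. Their total variation distance is at most the $\ell_1$ distance between their means. By the simulation lemma and (11), every candidate model and every policy satisfy
$$|V^\pi_{\rm cand}-V^\pi|\le CLH\sum_{h,i}\Big(\mathbb E_{d_h^{\mathrm t,\pi}}|G'_{h,i}-G_{h,i}|+\epsilon_1\Big).$$
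Apply this to the candidate built from the true functions, and to the optimistic candidate with its policy $\pi^k$. By (12) and Lemma B.5, the output has suboptimality at most
$$CLH^2d_s\Big(\sqrt{dC^{\mathrm f}\beta/K}+dL/K+\epsilon_0+\epsilon_1\Big).$$
This is at most $\epsilon$ for $K=\tilde O(dC^{\mathrm f}L^2\iota'/\epsilon_0^2)$. The total number of episodes, $2N+K$, has the stated order. $\square$

### C.6 Proof of Theorem 5.10

Let $m_t=q_t/p_t-1$. Then $\langle p,m\rangle=0$ and, by (1), $\langle w,m\rangle=\ell-1$. Define two instances by
$$\mu_t^\pm=\mathcal N(\pm\gamma m_t,1),\qquad R^\pm=\mp\gamma(\ell-1).$$
Both satisfy Assumption 5.1 for small $\gamma$.

Given $x$, the reward has the law of $\pm\gamma X+Z$, where $X=m_t-\langle w(x),m\rangle$ and $t\sim w(x)$. The variables $X$ and $-X$ are centered, bounded, and have the same second moment. By Lemma B.2, the one-episode KL divergence is at most $C\gamma^6$.

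The target rewards are
$$\bar R^\pm(a)=\mp\gamma\int Q_a(\ell-1)=\mp\gamma\,\chi^2(Q_a\|f_a).$$
For any policy, the two suboptimalities sum to $\gamma g_0$, where $g_0=\operatorname{osc}_a\chi^2(Q_a\|f_a)>0$. Take $\gamma=3\epsilon/g_0$ and apply Lemma B.3. $\square$
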